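# Learning with imperfect feature feedback: from disjunctions to DNF

Claude

*Autonomous unpublished manuscript*

## Abstract

A labeler who highlights the features behind a label will miss some that matter and mark some that do not. We ask what such feedback is worth when the labels are given by a DNF formula on $n$ variables and the data distribution is arbitrary. We assume that each literal of the responsible term is highlighted with probability at least $p$, and any other literal with probability at most $p'$, for constants $p>p'$. The errors may be correlated in any way.

Suppose the formula has polynomial size and width $w$, and each term attracts at most $V$ spurious highlights on average. We show that it can be learned in time $n^{O(R)}$, where
$$R=\sqrt{\log(2+w/\log n)}+\log(2+V/\log n).$$
When $V=O(\log n)$, this is polynomial at logarithmic width and $n^{O(\sqrt{\log n})}$ at every width. For $0<p'<p<1$ and $w\ge\log n$, no statistical query algorithm improves on the growth of this exponent. If learning with errors is exponentially hard, the exponent $\sqrt{\log n}$ is optimal among all algorithms, up to $\log\log n$ factors.

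## 1 INTRODUCTION

A person who labels a data point usually has a reason for the label, and can cheaply point to part of it. Poulis and Dasgupta [2017] gave a theory of this *feature feedback*. In their first model, the label is a probabilistic disjunction of topics, and highlighted words refer vaguely to these topics. They assume that the labeler neither avoids a relevant topic systematically nor repeats a spurious association too often. Counting highlights is then enough to learn.

Counting works because the topics are known in advance and each is predictive by itself. Often the reason for a label is a *combination* of features. A document may be about finance because it mentions "bank" and "rate" but not "river". A bird may be identified by its beak, wing and breast together. The intermediate level between input and label then consists of unknown conjunctions, and the classifier is a formula in disjunctive normal form (DNF). Learning such formulas from labels alone is believed to be intractable.

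If the labeler always highlighted exactly one whole conjunction, we could copy the formula down. A real labeler marks the beak and wing on one bird, and the wing and a nearby branch on the next. These errors need not be independent, since what gets noticed depends on the image and on what has been noticed already. The learner sees corrupted fragments of many rules, with no indication of which belong together. Does feature feedback still make learning tractable?

**Contributions.** We answer this for noise-free labels under any data distribution, with assumptions only on the rates at which *individual* features are highlighted. In the following summary the formula has polynomial size, and each literal of the responsible term is highlighted with at least constant probability.

- If highlights contain $O(\log n)$ features, DNF is learnable in polynomial time, whatever else they contain (Theorem 3).
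- For highlights of any length, suppose each spurious feature appears at a smaller constant rate than the relevant ones. Then DNF is learnable in time $n^{O(R)}$, with $R$ as in the abstract (Theorem 7). This is our main result.
- Both terms of $R$ are necessary for statistical query algorithms, for all $w\ge\log n$ and all $V$ (Theorem 10). This holds for any fixed positive error rates, however small. At the two extremes, nearly the same bounds hold for all algorithms under a lattice assumption (Theorem 11).

The two kinds of error thus have different prices. Omissions raise the exponent to at most $\sqrt{\log n}$, while vagueness can raise it to $\log n$.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 treats short highlights, Section 5 gives the main algorithm, and Section 6 gives the lower bounds. All proofs are in the appendix.

## 2 RELATED WORK

The problem of learning DNF goes back to Valiant [1984]. From labels alone it can be solved in time $2^{\tilde O(n^{1/3})}$ [Klivans and Servedio, 2004]. Cryptographic assumptions rule out polynomial time [Daniely and Vardi, 2021], even at logarithmic width [Vardi, 2026].

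Richer feedback is known to help. In *discriminative feature feedback* [Dasgupta et al., 2018, Dasgupta and Sabato, 2020, Bar Oz et al., 2025], the learner presents a second example and the teacher names a feature that separates the two. Our labeler answers no questions, as in work on annotator rationales [Zaidan et al., 2007]. Bary-Weisberg et al. [2020] learn DNF from local queries when a noticeable fraction of each term's examples reveal that term completely. In our setting, no example need do so.

Closest to our work is the *restriction access* model of Dvir et al. [2012]. They reduce DNF learning to population recovery, the reconstruction of a set of vectors from corrupted copies. Polynomial-time recovery is known for erasures [Moitra and Saks, 2013] and for bit flips [De et al., 2016]. These algorithms rely on coordinates being corrupted independently at a known rate. We assume only inequalities on the rates. We know of no earlier bound in this setting beyond the voting baseline of Section 3.

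Several of our tools are borrowed. Lemma 2 is a sequential variant of Shearer's lemma [Chung et al., 1986], which Friedgut and Kahn [1998] and Grohe and Marx [2014] used to count with fractional covers. Our reweighting step is that of Winnow [Littlestone, 1988]. Fingerprints and containers come from Kleitman and Winston [1982] and Saxton and Thomason [2015]. The alternation between rare and common literals in Algorithm 2 resembles the protocol of Yannakakis [1991].

Our lower bounds use the decryption function of Regev [2009], following Klivans and Sherstov [2009]. Their two input encodings follow Daniely and Vardi [2021] and Vardi [2026], respectively. What we add there are formulas and labelers whose highlights are accurate but reveal nothing about the target.

## 3 A MODEL OF IMPERFECT HIGHLIGHTING

We identify an example $x\in\{0,1\}^n$, $n\ge2$, with the set of literals it satisfies. A term $T$ is also a set of literals, so $x$ satisfies $T$ when $T\subseteq x$. The target is $f=T_1\vee\dots\vee T_s$, where $|T_j|\le w\le n$.

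In each round, an example $x$ is drawn from an unknown distribution and labeled $y=f(x)$. If $y=1$, the labeler privately picks an index $J$ with $T_J\subseteq x$ and highlights a set $H\subseteq x$. The pair $(J,H)$ may be any randomized function of $x$. Rounds are i.i.d., and the learner sees $(x,y,H)$ but never $J$.

Our assumptions are counterparts of the two made by Poulis and Dasgupta. They apply to every $j$ with $\Pr(J=j)>0$.

**Assumption 1.** *For each literal $i\in T_j$, $\ \Pr(i\in H\mid J=j)\ge p$.*

**Assumption 2.** *For each literal $i\notin T_j$, $\ \Pr(i\in H\mid J=j)\le p'$, where $p'<p$. Moreover, $\mathbb E\big[\,|H\setminus T_j|\ \big|\ J=j\big]\le V$.*

The learner knows $s,w,p,p',V$ and a target error $\epsilon<1$. Logarithms are to base 2, and
$$L=\lceil\log(16ns/\epsilon)\rceil .$$
A term $T_j$ is *frequent* if $\Pr(J=j)\ge\epsilon/(4s)$. The highlights collected in an initial batch of rounds form the *pool*.

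**A baseline.** Suppose $p$ and $p'$ are constants. A vote among $O(\log(w+V+2))$ highlights of one term recovers that term with good probability. Trying all such tuples from the pool takes time $(ns/\epsilon)^{O(\log(w+V+2))}$. For polynomial-size formulas this bound is $n^{O(\log\log n)}$ when $w,V=O(\log n)$, and $n^{O(\log n)}$ at large width, even when $V=0$.

**From lists to classifiers.** We will not always need the terms themselves. Let $S$ be a labeled sample. A list $\mathcal L$ of terms *serves* $T$ if, with at most $\epsilon|S|/(4s)$ exceptions, every $x\in S$ that satisfies $T$ has some $U\in\mathcal L$ with
$$T\subseteq U\subseteq x .$$
Let $\texttt{prune}(\mathcal L,S)$ be the disjunction of those $U\in\mathcal L$ that no negative example in $S$ satisfies.

**Lemma 1.** *Let $\Lambda\ge1$ and $|S|\ge c\,n\Lambda/\epsilon^2$, for a suitable absolute constant $c$. With probability at least $0.95$, the following holds for every list $\mathcal L$ of at most $\Lambda$ terms: if $\mathcal L$ serves all frequent terms, then $\texttt{prune}(\mathcal L,S)$ has error at most $\epsilon$.*

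(Proof in Section A.1.)

## 4 LEARNING FROM SHORT HIGHLIGHTS

Call a set of literals *plausible* if some distribution on the pool includes each of its elements with probability at least $p/2$. This can be tested by linear programming. Subsets of plausible sets are plausible, so all such sets can be found by adding one literal at a time.

> **Algorithm 1** Learning from short highlights
>
> 1. Collect a pool and set $\mathcal L=\{\emptyset\}$.
> 2. For $t=1,\dots,w$: add to $\mathcal L$ every plausible set of size $t$ that extends a member of $\mathcal L$ by one literal.
> 3. Draw a sample $S$ and return $\texttt{prune}(\mathcal L,S)$.

To bound the length of the list, we use a counting principle that will be needed again later. A *predictor* is a partial function $\pi$ from sequences of literals to literals. It *agrees* with a sequence $\tau=(\tau_1,\dots,\tau_t)$ if $\pi(\tau_{<k})=\tau_k$ for every $k\le t$ at which the left side is defined. We say that it *predicts* these positions $k$.

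**Lemma 2.** *Let $\Sigma$ be a set of sequences of length $t$, let $\Pi$ be a finite set of predictors, and let $0<\alpha\le1$. Suppose each $\tau\in\Sigma$ has a distribution on the members of $\Pi$ that agree with it, under which every position is predicted with probability at least $\alpha$. Then $|\Sigma|\le|\Pi|^{1/\alpha}$.*

(Proof in Section A.2.)

**Theorem 3.** *Suppose Assumption 1 holds and every highlight has at most $m$ literals. Then Algorithm 1 runs in time $\big(2^{m+w}ns/(p\epsilon)\big)^{O(1/p)}$ and, with probability at least $0.9$, returns a DNF with error at most $\epsilon$.*

(Proof in Section A.3.) Any term that the labeler uses has at most $m/p$ literals, by Assumption 1, so we may take $w\le m/p$. The running time is therefore polynomial when $p$ is constant and $m=O(L)$.

## 5 LEARNING RULES OF ANY LENGTH

From here on $p>p'\ge0$ are constants, on which asymptotic notation may depend. Define
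$$R=\sqrt{\log(2+w/L)}+\log(2+V/L),\qquad \rho=\Big\lceil\sqrt{\log(2+w/L)}\,\Big\rceil,\qquad \bar w=L\,2^{\rho^2}.$$
Then $\rho\le R$, $\ \bar w\ge w+L$, and $V+1\le L2^R$. A set is *small* if it has at most $L/\rho^2$ elements. Fix an order on the literals, and let $\phi_U(A)$ be the first literal of $A\setminus U$, or $\bot$ if $A\subseteq U$.

### 5.1 The Learning Algorithm

**Voting.** Collect a pool from $N=2^{O(L)}$ rounds. Let $r=\lceil c_0R\rceil$ for a large constant $c_0$. The *vote* of $r$ highlights is the set of literals that occur in at least $r(p+p')/2$ of them. Let $\mathcal C$ consist of $\emptyset$ and all sets $M\setminus E$, where $M$ is the vote of an $r$-tuple from the pool, $|M|\le\bar w$, and $E\subseteq M$ is small. In general $r$ is too small for $\mathcal C$ to include any whole term.

**Finding containers.** Next we find sets, not much larger than a term, that contain the terms. Given a sequence $\tau$ of literals, possibly with repeats, give each $C\in\mathcal C$ the weight $2^{|\{k\,:\,\tau_k\in C\}|}$. Let $B(\tau)$ be the set of literals $i$ such that the members containing $i$ carry at least a quarter of the total weight.

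We say that $C$ *explains* position $k$ if $\phi_{B(\tau_{<k})}(C)=\tau_k$. The sequence $\tau$ is *admissible* if some distribution on $\mathcal C$ explains each position with probability at least $1/2$. The *containers* are the sets $B(\tau)$ for admissible $\tau$.

**Sandwiching.** Within a container, we look for sets $U$ with $T\subseteq U\subseteq x$. Algorithm 2 would produce one if it were given $T$ and a family that includes $T$. But it inspects its second input so sparingly that a fragment of $T$ can stand in for $T$. Its output then contains all of $T$, including literals that the fragment lacks.

> **Algorithm 2** $\texttt{sandwich}(\mathcal G,A,x)$
>
> **Input:** A family $\mathcal G$ of sets, a set $A$, an example $x$
>
> While $\mathcal G\neq\emptyset$:
> 1. Let $U$ be the set of literals that lie in at least $(1-2^{-\rho})|\mathcal G|$ members of $\mathcal G$.
> 2. If $A$ or some member of $\mathcal G$ is not contained in $U$, **split**: set $\mathcal G=\{G\in\mathcal G:\phi_U(G)=\phi_U(A)\}$.
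> 3. Otherwise, if $U\subseteq x$, return $U$.
> 4. Otherwise, **cut**: let $v=\phi_x(U)$ and set $\mathcal G=\{G\in\mathcal G:v\notin G\}$.
>
> Return "fail".

A run is *slow* if it makes at least $10L/\rho$ cuts. The output depends on $x$ only through the cuts, so runs that are not slow have few possible outputs. Algorithm 3 collects them.

> **Algorithm 3** Learning DNF from highlights
>
> 1. Collect a pool. Compute $\mathcal C$ and the containers.
> 2. Draw a sample $S$ and set $\mathcal L=\emptyset$.
> 3. For each container $B$, start with $\mathcal G=\{C\cup E\subseteq B:\ C\in\mathcal C,\ E\text{ small}\}$, and repeat the following pass until $\mathcal G$ is empty.
>    - Run $\texttt{sandwich}(\mathcal G,A,x)$ for all $A\in\mathcal G$ and $x\in S$ with $A\subseteq x$.
>    - Call $A$ *settled* if at most $2^{-9L}|S|$ of its runs in this pass are slow.
>    - For each settled $A$, add to $\mathcal L$ the outputs of its runs that are not slow.
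>    - Remove all settled sets from $\mathcal G$.
> 4. Return $\texttt{prune}(\mathcal L,S)$.

### 5.2 Theoretical Guarantees

A term $T$ is *$\eta$-covered* if there is a random member $C$ of $\mathcal C$ such that $C\subseteq T$ always, and $\Pr(i\notin C)\le\eta$ for each $i\in T$. The three stages have the following properties.

**Lemma 4.** *We have $|\mathcal C|\le2^{O(Lr)}$. With probability at least $0.95$, every frequent term is $\eta$-covered, where $\eta=2^{O(R)-\Omega(r)}$. The implied constants do not depend on $c_0$.*

**Lemma 5.** *There are $|\mathcal C|^{O(1)}$ containers, each of size at most $4\bar w$, and they can be listed in time $\mathrm{poly}(n,|\mathcal C|)$. Every $\frac12$-covered term lies in one of them.*

**Lemma 6.** *Let $\lambda=\log|\mathcal C|+7L$. For any sample $S$, each container adds at most $2^{\lambda+10L\rho+6L}$ terms to $\mathcal L$. Suppose $T$ lies in a container and is $\eta$-covered, where*
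$$\eta\,(1+\lambda/L)(1+2^\rho\lambda)\le\frac{L}{2\rho^2}.\tag{1}$$
*Then $\mathcal L$ serves $T$.*

(Proofs in Sections B.1–B.3.) Together they give the main result.

**Theorem 7.** *Suppose Assumptions 1 and 2 hold with constants $p>p'\ge0$. Under any data distribution, Algorithm 3 runs in time $(ns/\epsilon)^{O(R)}$ and, with probability at least $0.9$, returns a DNF with error at most $\epsilon$. It uses the highlights of only $\mathrm{poly}(ns/\epsilon)$ examples.*

(Proof in Section B.4.) The square root balances two costs. Choosing $O(\rho)$ highlights takes $O(L\rho)$ bits. Naming $O(L/\rho)$ cut literals inside a container takes about $(L/\rho)\log(2+w/L)$ bits.

## 6 LIMITS OF FEATURE FEEDBACK

We now exhibit labelers who are accurate and yet of no use. Fix a prime $q$ and a set $Z\subseteq\mathbb F_q$. Under a secret $\sigma\in\mathbb F_q^\ell$, a pair $(a,b)\in\mathbb F_q^\ell\times\mathbb F_q$ has label 1 if $b-\sigma\cdot a\in Z$, and label 0 otherwise.

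A *blind encoding* maps each pair $(a,b)$ to a Boolean example, without reference to $\sigma$. For each $\sigma$ it supplies a DNF that computes the label, together with a labeler. We require that, on positive examples, the distribution of $H$ given $(a,b)$ is the same for all $\sigma$. We also require that the example and its highlight can be generated from $(a,b)$ in time polynomial in the number of variables. A learner could therefore produce the feedback unaided.

**Lemma 8.** *For integers $z\ge2$ and $G\ge1$, there is a blind encoding with $\ell=Gz^3$, at most $Gzq^{z^2}+q$ variables, at most $q^{3Gz^2}$ terms, and width at most $Gzq^{z^2}$. Its labeler has $p=1-1/q$ and $p'=V=0$.*

**Lemma 9.** *For integers $z\ge2$ and $G,D\ge1$, there is an encoding with $\ell=G(z-1)D$, at most $Gzq^{D+1}+q$ variables, at most $q^{G(D+z)+1}$ terms, and width $Gz+1$. It is blind with either of two labelers:*

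*(a) when $D=z$, one with $p=1$, $p'=1/q$ and $V=Gzq^{z-1}$;*

*(b) one who highlights a single uniformly random literal of $T_J$.*

(Proofs in Sections C.1 and C.2.) In both lemmas the formula is monotone and its terms have equal size, so no term or literal is logically redundant.

**Statistical queries.** A statistical query learner [Kearns, 1998] asks for expectations of functions of $(x,y,H)$ with values in $[-1,1]$. It receives them to within a tolerance $\nu\le1/4$. If it asks $Q$ queries, its *cost* is $(Q+1)/\nu^2$. In the next two theorems, $n$ is large, $s=n$, and learning means reaching error $1/4$ with probability $2/3$.

**Theorem 10.** *Fix $0<p'<p<1$. There is a constant $c>0$ for which the following hold.*

*(a) For $\log n\le w\le n$ and $0\le V\le n$, any statistical query algorithm that learns under Assumptions 1 and 2 has cost at least $n^{cR-1}$.*

*(b) For $3\le w\le(\log n)/3$, any statistical query algorithm that learns from one uniformly random literal of $T_J$ per example has cost at least $n^{cw-1}$.*

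(Proof in Section C.3.) By part (a), polynomial cost is impossible once either $w$ or $V$ is $\omega(\log n)$. In part (b) each relevant literal is highlighted with probability $1/w$. The exponent $1/p$ of Theorem 3 therefore cannot be improved by statistical queries in that range.

**Arbitrary algorithms.** Statistical queries do not capture every algorithm. Ours, for instance, read individual highlights. For a general bound we use *learning with errors* (LWE) [Regev, 2009].

Let $q$ be a prime in $[\ell^3,2\ell^3]$. Let $e$ be a discrete Gaussian of width $\ell$, conditioned on the overwhelmingly likely event $|e|\le q/5$. The problem is to distinguish a stream of pairs $(a,\sigma\cdot a+e)$, with $\sigma$ and each $a$ uniform, from a stream of uniform pairs.

**Theorem 11.** *Suppose that solving LWE with constant advantage takes time $2^{\Omega(\ell)}$ for all large $\ell$. Fix $0<p'<p<1$. Then no algorithm learns under Assumptions 1 and 2*

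*(a) in time $n^{o(\sqrt{\log n}/(\log\log n)^{3/2})}$, when $w=n$ and $V=0$; or*

*(b) in time $n^{o(\log n/(\log\log n)^2)}$, when $w=\log n$ and $V=n$.*

(Proof in Section C.4.) As usual, the time bound also covers evaluation of the hypothesis.

## Conclusion

Feature feedback can make DNF learning tractable even when no highlight is a correct explanation and the labeler's errors are arbitrarily correlated. With noise-free labels and constant rates $p>p'$, we obtained an exponent that depends only on the length of the rules and the amount of vagueness, relative to $L$. Our statistical query lower bounds match it in both parameters.

The constants in our exponents are large, and we make no claim of practicality. Two questions remain open here: whether the guarantees survive adversarial label noise, and whether the $\log\log n$ factors in Theorem 11 can be removed.

# Appendix

## A Lists and short highlights

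### A.1 Proof of Lemma 1

*Proof.* Call $x$ *rare* if it is positive but satisfies no frequent term. For such $x$ the labeler must pick an infrequent term, so rare examples have probability at most $\epsilon/4$.

There are at most $(4^n+1)^\Lambda$ formulas with at most $\Lambda$ terms. By Hoeffding's inequality and a union bound, with probability $0.95$ each has empirical error within $\epsilon/4$ of its true error, and at most an $\epsilon/2$ fraction of $S$ is rare.

The output of $\texttt{prune}$ is correct on all negative examples in $S$. A set $U$ that contains a term of $f$ is never removed. So the only errors on $S$ are rare examples, and at most $\epsilon|S|/(4s)$ exceptions for each frequent term. The empirical error is at most $3\epsilon/4$, and the true error is at most $\epsilon$. □

### A.2 Proof of Lemma 2

*Proof.* Assume $\Sigma\ne\emptyset$. Let $\mu(\cdot\mid\tau_{<k})$ be the conditional distribution of the next entry of a uniformly random member of $\Sigma$. For $\tau\in\Sigma$, put $h_k(\tau)=-\log\mu(\tau_k\mid\tau_{<k})$. These numbers are nonnegative and sum to $\log|\Sigma|$.

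Under the distribution attached to $\tau$, each position is unpredicted with probability at most $1-\alpha$. By averaging, some $\pi_\tau\in\Pi$ agrees with $\tau$ and satisfies
$$\sum_{k\text{ not predicted by }\pi_\tau}h_k(\tau)\le(1-\alpha)\log|\Sigma|.$$

Now fix $\pi\in\Pi$ and generate a random sequence. Follow $\pi$ where it is defined, sample from $\mu$ where it is not, and abort on leaving the prefixes of $\Sigma$. Each $\tau$ with $\pi_\tau=\pi$ is generated with probability at least $|\Sigma|^{-(1-\alpha)}$, so there are at most $|\Sigma|^{1-\alpha}$ such sequences. Summing over $\pi$ gives $|\Sigma|\le|\Pi|\,|\Sigma|^{1-\alpha}$. □

### A.3 Proof of Theorem 3

*Proof.* Collect the pool from $N=O\big(\frac{s}{p\epsilon}\log(ns)\big)$ rounds. By multiplicative Chernoff bounds, with probability $0.95$ every literal of every frequent term occurs in at least a $p/2$ fraction of that term's highlights. Each frequent term is then plausible. It belongs to $\mathcal L$ and is therefore served.

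Write the plausible sets of size $t$ as increasing sequences. For each $H$ in the pool, each $H'\subseteq H$ and each $I\subseteq[t]$ with $|I|=|H'|$, take the predictor that outputs the elements of $H'$, in order, at the positions in $I$. There are at most $N2^{m+t}$ of these.

Given a plausible set $A$, draw $H$ from its distribution. Let $H'=H\cap A$, and let $I$ be the positions of $H'$ within $A$. The resulting predictor agrees with $A$ and predicts each position with probability at least $p/2$. By Lemma 2,
$$|\mathcal L|\le(w+1)\,(N2^{m+w})^{2/p}.$$
The algorithm solves at most $2n|\mathcal L|$ linear programs of size $\mathrm{poly}(N,n)$. Lemma 1 completes the proof. □

## B Analysis of the main algorithm

We will use one estimate repeatedly. For real $j\ge0$, the number of subsets with at most $j$ elements in a set of size at most $4\bar w$ is at most
$$2^{j\rho^2}\big(1+2^{-\rho^2}\big)^{4\bar w}\ \le\ 2^{j\rho^2}e^{4L}\ \le\ 2^{j\rho^2+6L}.\tag{2}$$
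In particular, such a set has at most $2^{7L}$ small subsets.

### B.1 Proof of Lemma 4

*Proof.* By (2), $|\mathcal C|\le1+N^r2^{7L}=2^{O(Lr)}$.

Let $\theta=(p+p')/2$ and $\Delta=(p-p')/4$. By Hoeffding's inequality, $N=2^{O(L)}$ rounds suffice for the following to hold with probability $0.95$. Among the highlights of any frequent term, the frequency of each literal is within $\min(\Delta,1/(2n))$ of its probability.

Fix a frequent term $T$ and call these frequencies $\hat p_i$. Then
$$\hat p_i\ge\theta+\Delta\ \ (i\in T),\qquad \hat p_i\le\theta-\Delta\ \ (i\notin T),\qquad \sum_{i\notin T}\hat p_i\le V+1\le L2^R .$$
Draw $r\ge2/\Delta$ of this term's highlights with replacement, and let $M$ be their vote. A literal of $T$ is missing from $M$ with probability at most $e^{-2\Delta^2r}$.

For $i\notin T$, let $X\sim\mathrm{Bin}(r,\hat p_i)$ be its number of occurrences. Then
$$\theta r\Pr(X\ge\theta r)\le\mathbb E[X\,\mathbf 1(X\ge\theta r)]=r\hat p_i\Pr\big(\mathrm{Bin}(r-1,\hat p_i)\ge\theta r-1\big)\le r\hat p_i\,e^{-\Delta^2r/2}.$$
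The last step is Hoeffding's inequality, since the deviation is at least $\Delta r-1\ge\Delta r/2$. Sum over $i\notin T$ and apply Markov's inequality. This shows that $M\setminus T$ fails to be small with probability at most $\rho^22^Re^{-\Delta^2r/2}/\theta$.

Let $C=M\cap T$ if $M\setminus T$ is small, and $C=\emptyset$ otherwise. In the first case $|M|\le w+L\le\bar w$, so $C\in\mathcal C$ in both cases. A given literal of $T$ is missing from $C$ with probability at most
$$e^{-2\Delta^2r}+\rho^22^Re^{-\Delta^2r/2}/\theta\le2^{O(R)-\Omega(r)}.\qquad\square$$

### B.2 Proof of Lemma 5

*Proof.* Members of $\mathcal C$ have at most $\bar w$ literals, so $|B(\tau)|\le4\bar w$ for every $\tau$.

Let $\tau$ be admissible, of length $t$. Every position is explained by some member, so $\tau_k\notin B(\tau_{<k})$. Each entry therefore multiplies the total weight by less than $5/4$. On the other hand, some $C$ explains at least $t/2$ positions, and its weight is at least $2^{t/2}$. Hence $2^{t/2}\le|\mathcal C|(5/4)^t$, which gives $t\le6\log|\mathcal C|$.

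For $C\in\mathcal C$ and $I\subseteq[t]$, take the following predictor. On a sequence $\tau'$ of length $k-1$ with $k\in I$, it outputs $\phi_{B(\tau')}(C)$, provided this is not $\bot$. Elsewhere it is undefined. If $I$ is the set of positions of $\tau$ that $C$ explains, this predictor agrees with $\tau$ and predicts exactly those positions. By Lemma 2, the number of admissible sequences of length $t$ is at most $(|\mathcal C|2^t)^2\le|\mathcal C|^{14}$.

Prefixes of admissible sequences are admissible, and admissibility is a linear program. So all these sequences can be listed in the stated time by appending one literal at a time.

Finally, let $T$ be $\frac12$-covered by the random set $C$. Start from the empty sequence, and append $\phi_{B(\tau)}(T)$ for as long as $T\not\subseteq B(\tau)$. Since $C\subseteq T$, the set $C$ explains the new position whenever it contains the new literal. The sequence therefore stays admissible. Its length is bounded, so the process ends with $T\subseteq B(\tau)$. □

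### B.3 Proof of Lemma 6

*Proof.* Put $\gamma=2^{-\rho}$. Every split or cut shrinks the family in Algorithm 2:

- A split with $\phi_U(A)\ne\bot$ keeps less than a $1-\gamma$ fraction, because every set kept contains a fixed literal outside $U$.
- A split with $\phi_U(A)=\bot$ removes a member that is not contained in $U$.
- A cut keeps at most a $\gamma$ fraction, because $v\in U$.

So a run has at most $|\mathcal G|$ iterations. Its *fingerprint* is the set of literals $\phi_U(A)\neq\bot$ that occur in its splits. We record four facts.

**(i) Correctness.** If a run returns $U$, then $A\subseteq U\subseteq x$. This holds for any input $A$, whether or not it belongs to $\mathcal G$. If $A\in\mathcal G$ and $A\subseteq x$, then $A$ survives every split and cut, so the run does not fail.

**(ii) Dependence on $A$.** For any $A$, the fingerprint is a subset of $A$ of size at most $1+2^\rho\ln|\mathcal G|$, by the first bullet above. If $A'\subseteq A$ contains this fingerprint, then the runs on $A$ and $A'$ are identical. Indeed, suppose they have reached the same family, and hence the same $U$. If $\phi_U(A)=\bot$, then $\phi_U(A')=\bot$. Otherwise $\phi_U(A)$ is in the fingerprint, so it is also the first literal of $A'\setminus U$.

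**(iii) Dependence on $x$.** The output is determined by $\mathcal G$, $A$ and the unordered set $K$ of cut literals. Since $K$ is disjoint from $x$, the literal of each cut is the first element of $U\cap K$. At line 3, the run returns exactly when $U\cap K=\emptyset$.

**(iv) Few runs make many cuts.** Fix $x$ and an integer $k\ge0$. At most $\gamma^k|\mathcal G|$ sets $A\in\mathcal G$ with $A\subseteq x$ have runs with at least $k$ cuts.

We prove this by induction on $|\mathcal G|$. The cases $k=0$ and $\mathcal G=\emptyset$ are trivial. The type of the first step is the same for all $A\in\mathcal G$. If it is a return, there are no cuts. If it is a split, then $\phi_U$ partitions $\mathcal G$ into strictly smaller classes, and each $A$ continues in its own class; we add the bounds for the classes. If it is a cut, all the sets in question continue in one family of size at most $\gamma|\mathcal G|$, where they need $k-1$ more cuts.

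**The number of passes.** Fix a container $B$, and let $\mathcal G_1\supseteq\mathcal G_2\supseteq\cdots$ be the families at the start of its passes. By (2), $|\mathcal G_1|\le2^\lambda$. By (iv), at most $2^{-10L}|\mathcal G_t||S|$ runs in pass $t$ are slow. Markov's inequality gives $|\mathcal G_{t+1}|\le2^{-L}|\mathcal G_t|$, so there are at most $1+\lambda/L$ passes.

Each $A\in\mathcal G_1$ is settled in exactly one pass, which we call $t(A)$. Let $S_A$ be the set of examples whose run with $A$ is slow in that pass. Then $|S_A|\le2^{-9L}|S|$.

**The size of the list.** Cut literals lie in $B$. By (iii) and (2), each $A$ contributes at most $2^{10L\rho+6L}$ outputs. This gives the stated bound.

**Serving $T$.** Let $T\subseteq B$ be $\eta$-covered by the random set $C$. Let $S^*$ be the set of $x\in S$ such that $T\subseteq x$ but no $U\in\mathcal L$ has $T\subseteq U\subseteq x$.

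Fix $x\in S^*$. For the analysis only, consider the runs $\texttt{sandwich}(\mathcal G_t,T,x)$ for all passes $t$, and let $\Phi\subseteq T$ be the union of their fingerprints. This set does not depend on the draw of $C$. By (ii) and (1),
$$\mathbb E\,|\Phi\setminus C|\le\eta\,(1+\lambda/L)(1+2^\rho\lambda)\le\frac L{2\rho^2}.$$
So with probability at least $1/2$ the set $E=\Phi\setminus C$ is small, and then $A=C\cup E$ belongs to $\mathcal G_1$.

In that event $\Phi\subseteq A\subseteq T\subseteq x$. By (i), the run $\texttt{sandwich}(\mathcal G_{t(A)},A,x)$ returns some $U$. By (ii), the run on $T$ returns the same $U$. Applying (i) to the latter run gives $T\subseteq U\subseteq x$. Since $x\in S^*$, this $U$ was not added to the list, so $x\in S_A$.

We have shown that each $x\in S^*$ lies, with probability at least $1/2$ over $C$, in
$$\bigcup_{E\subseteq B\text{ small}}S_{C\cup E}.$$
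For every value of $C$, this union has at most $2^{7L}\cdot2^{-9L}|S|$ elements. Taking expectations,
$$|S^*|\le2^{1-2L}|S|\le\epsilon|S|/(4s).\qquad\square$$

### B.4 Proof of Theorem 7

*Proof.* By Lemma 4, $\lambda=O(Lr)$. Condition (1) therefore holds once $\eta\,r^2\rho^22^\rho$ is below a suitable constant. We have $\eta\le2^{O(R)-\Omega(r)}$, $\rho\le R$ and $R\ge2$. So a sufficiently large constant $c_0$ ensures both (1) and $\eta\le1/2$.

By Lemmas 4–6, with probability $0.95$ over the pool, $\mathcal L$ serves every frequent term, whatever the sample $S$. The same lemmas give $|\mathcal L|\le\Lambda$ for some $\Lambda=2^{O(LR)}$ that does not depend on $S$. Take $|S|=\lceil c\,n\Lambda/\epsilon^2\rceil$. By Lemma 1, the output has error at most $\epsilon$ with overall probability at least $0.9$.

Every step takes time polynomial in $n$, $N^r$, $\Lambda$ and $|S|$, for a total of $2^{O(LR)}$. Highlights are used only to form the pool. □

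## C Lower bounds

Both encodings include variables $Y_u=\mathbf 1(b=u)$ for $u\in\mathbb F_q$. Throughout, $g\in[G]$ and $k\in[z]$.

### C.1 Proof of Lemma 8

*Proof.* Let $D=z^2$, and divide $a$ and $\sigma$ into blocks $a_{gk},\sigma_{gk}\in\mathbb F_q^D$. The remaining variables are $X_{gkv}=\mathbf 1(a_{gk}\ne v)$, for $v\in\mathbb F_q^D$.

**The formula.** Let $W_g^0$ be the span of $\sigma_{g1},\dots,\sigma_{gz}$. An *extension* of $W_g^0$ is a subspace that contains it and has dimension one greater. Extensions exist because $z<D$.

Choose an extension $W_g$ for each $g$, a coset $K_{gk}$ of $W_g^\perp$ for each $(g,k)$, and a value $u$. The term
$$Y_u\wedge\bigwedge_{g,k}\ \bigwedge_{v\notin K_{gk}}X_{gkv}$$
holds exactly when $b=u$ and $a_{gk}\in K_{gk}$ for all $g,k$. Since $\sigma_{gk}\in W_g$, these conditions determine $b-\sigma\cdot a$. Include the term if that value lies in $Z$.

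The resulting formula computes the label and has the stated width. Its number of terms is at most $q\,(q^{D}q^{z(z+1)})^G\le q^{3Gz^2}$.

**The labeler.** For each $g$, independently of the example, the labeler draws a uniform $\xi_g\in\mathbb F_q^D$ and then a uniformly random extension $W_g$ that contains $\xi_g$. A positive example satisfies exactly one term with these extensions, and this is $T_J$. The highlight is
$$H=\{Y_b\}\cup\{X_{gkv}:\ \xi_g\cdot(v-a_{gk})\ne0\}.$$
It depends only on $(a,b)$ and the uniform vectors $\xi_g$, so the encoding is blind. Also $H\subseteq T_J$, because $\xi_g\in W_g$.

**Assumption 1.** Condition on $J$ and on the example. Then $\xi_g$ has its conditional distribution given $W_g$. By symmetry among the extensions, it is uniform on $W_g^0$ with probability $|W_g^0|/q^D\le1/q$, and otherwise uniform on $W_g\setminus W_g^0$.

Take $X_{gkv}\in T_J$ and put $\delta=v-a_{gk}$, so that $\delta\notin W_g^\perp$. This literal is omitted exactly when $\xi_g\cdot\delta=0$. There are two cases.

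- If $\delta$ is not orthogonal to $W_g^0$, then $\xi_g\cdot\delta$ is uniform on each coset of $W_g^0$. The literal is omitted with probability $1/q$.
- Otherwise, the vectors of $W_g$ orthogonal to $\delta$ are exactly those of $W_g^0$. The literal is omitted with probability at most $1/q$. □

### C.2 Proof of Lemma 9

*Proof.* Divide $a$ and $\sigma$ into blocks $a_{gk},\sigma_{gk}\in\mathbb F_q^D$ for $k<z$. Put $a_{gz}=-\sum_{k<z}a_{gk}$ and $\sigma_{gz}=0$. For any shifts $\kappa_g\in\mathbb F_q^D$,
$$\sum_{g,k}(\sigma_{gk}+\kappa_g)\cdot a_{gk}=\sigma\cdot a .$$

**The formula.** The remaining variables are $X_{g,k,v,u}=\mathbf 1(v\cdot a_{gk}=u)$, for $v\in\mathbb F_q^D$ and $u\in\mathbb F_q$. For all shifts $\kappa_g$, and all values $u,u_{gk}$ with $u-\sum u_{gk}\in Z$, include the term
$$Y_u\wedge\bigwedge_{g,k}X_{g,\,k,\,\sigma_{gk}+\kappa_g,\,u_{gk}}.$$
This formula computes the label and has the stated size and width. Both labelers draw the shifts uniformly, and take $T_J$ to be the unique satisfied term with those shifts.

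**Labeler (a).** For each $g$, draw an independent uniformly random basis $\xi_{g1},\dots,\xi_{gz}$ of $\mathbb F_q^z$. Highlight $Y_b$ and every true variable $X_{g,k,v,u}$ with
$$\xi_{gk}\cdot v=\xi_{gk}\cdot(\sigma_{gk}+\kappa_g).$$
Given the bases, the right-hand sides are independent and uniform, whatever $\sigma$ is. So the encoding is blind.

The highlight contains $T_J$ and at most $Gzq^{z-1}$ other literals. A true variable $X_{g,k,v,u}$ outside $T_J$ has $v\ne\sigma_{gk}+\kappa_g$. It is highlighted only if the uniform nonzero vector $\xi_{gk}$ is orthogonal to the difference. This has probability at most $1/q$.

**Labeler (b).** The highlight is $Y_b$ with probability $1/(Gz+1)$. Otherwise it is the true variable indexed by a uniform pair $(g,k)$ and by $v=\sigma_{gk}+\kappa_g$. This $v$ is uniform whatever $\sigma$ is, so the encoding is again blind. □

### C.3 Proof of Theorem 10

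*Proof.* We first show that, for any blind encoding with $Z=\{1\}$, learning has cost at least $\frac23q^{\ell-1}$. The argument is the standard one of Blum et al. [1994].

Under $P_\sigma$, let $y\in\{0,1\}$ and $a$ be uniform, and let $b=\sigma\cdot a+y$. Under $P_0$, let $a,b,y$ be independent and uniform. By blindness, averaging a query over $H$ gives a function $\psi(a,b,y)\in[-1,1]$ that does not depend on $\sigma$.

Let $\omega=e^{2\pi\mathrm i/q}$. The density of $P_\sigma$ with respect to $P_0$ is $1+\sum_{t\ne0}\omega^{t(b-\sigma\cdot a-y)}$. The summands, over all $t\ne0$ and all $\sigma$, are orthonormal under $P_0$. The inequalities of Cauchy–Schwarz and Bessel give
$$\sum_\sigma\big(\mathbb E_{P_\sigma}\psi-\mathbb E_{P_0}\psi\big)^2\le q .$$
Thus $\mathbb E_{P_0}\psi$ is a legal answer for all but $q/\nu^2$ secrets. Let the oracle give this answer whenever it is legal.

Fix the learner's coins, and consider its run on the $P_0$ answers. Treat its hypothesis $h$ as one more query, $2\cdot\mathbf 1(h(x)\ne y)-1$, which has mean zero under $P_0$. For all but $(Q+1)q/\nu^2$ secrets, the real run is the same and $h$ has error at least $3/8$. Success with probability $2/3$ therefore requires $(Q+1)q/\nu^2\ge\frac23q^\ell$.

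**Part (a).** Fix a prime $q$ with $1/q\le\min(p',1-p)$. Unused variables are set to constants.

Let $z_1$ be the largest integer with $q^{3z_1^2}\le w/\log n$. If $z_1\ge2$, apply Lemma 8 with $z=z_1$ and $G=\lfloor\log_qn/(3z_1^2)\rfloor\ge1$. The width is at most $w/6$, and there are at most $n$ variables and $n$ terms. Moreover $q^\ell\ge n^{z_1/6}$.

Let $z_2$ be the largest nonnegative integer with $q^{3z_2}\le V/\log n$, or $0$ if there is none. If $z_2\ge2$, apply Lemma 9(a) with $z=z_2$ and $G=\lfloor\log_qn/(3z_2)\rfloor\ge1$. The width is at most $\log n\le w$. There are at most $V$ spurious highlights, and at most $n$ variables and $n$ terms. Moreover $q^\ell\ge n^{(z_2-1)/6}$.

Since $L\ge\log n$, we have $R=O(1+z_1+z_2)$. If $\max(z_1,z_2)\ge2$, the claim follows from the corresponding construction. Otherwise $R$ is bounded, and the claim is trivial for small $c$.

**Part (b).** Apply Lemma 9(b) with $q=2$, $G=1$, $z=w-1$ and $D=\lfloor(\log n)/3\rfloor$. There are at most $n$ variables and $n$ terms, and $\ell=(w-2)D=\Omega(w\log n)$. □

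### C.4 Proof of Theorem 11

*Proof.* Let $Z$ be the set of residues at distance more than $q/4$ from $0$, and take $G=1$.

For (a), use Lemma 8 with $\ell=z^3$ and $n=q^{3z^2}$. Then $\ell=\Theta\big((\log n/\log\log n)^{3/2}\big)$.

For (b), use Lemma 9(a) with $\ell=z(z-1)$ and $n=q^{3z}$. Then $\ell=\Theta\big((\log n/\log\log n)^2\big)$, and the width is $z+1\le\log n$.

In both cases there are at most $n$ variables and $n$ terms. Since $q\to\infty$, Assumptions 1 and 2 hold for large $z$.

Given a pair $(a,b')$ from the stream, draw a uniform bit $y$ and put $b=b'+y\lfloor q/2\rfloor$. Encode $(a,b)$ and give it the label $y$. If $y=1$, also generate a highlight, which blindness allows. Run the learner on these examples, stopping it at its time bound. Test its hypothesis on a large constant number of fresh examples, and accept if the observed error is below $3/8$.

Suppose $b'=\sigma\cdot a+e$. For $q>10$, the bound $|e|\le q/5$ implies that $b-\sigma\cdot a\in Z$ exactly when $y=1$. The learner then faces a legitimate labeler, and we accept with probability at least $0.6$. If instead $b'$ is uniform, then $y$ is independent of the example, and we accept with probability at most $0.1$.

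A learner with the stated running time would therefore solve LWE in time $2^{o(\ell)}$ for infinitely many $\ell$, contrary to assumption. □
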